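# A short proof of the error bound for the particle Snell envelope with multiplicative criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the non asymptotic $L_p$ error bound of Del Moral, Hu and Oudjane for their particle approximation of the Snell envelope. The setting is theirs: bounded non negative potentials, and positive transition densities whose ratios are bounded at the first step. The proof consists of one backward induction and one second order Taylor expansion. It gives the bound for every real exponent $r\ge2$, with a smaller constant. We also correct two slips in the printed statement.

**Key-words:** Snell envelope, stochastic mesh, particle model, moment inequality.

## 1 Introduction

An optimal stopping problem with multiplicative criteria asks for a stopping time $\tau\le n$ of a Markov chain $(X_k)$ that maximizes $\mathbb E\big(f_\tau(X_\tau)\prod_{m<\tau}G_m(X_m)\big)$. The potentials $G_m\ge0$ may model discounting or a knock-out barrier. The reward depends on the whole path, but its Snell envelope factorizes as $v_k(X_k)\prod_{m<k}G_m(X_m)$. If $M_k$ denotes the transition of the chain from $E_{k-1}$ into $E_k$, then

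$$
v_n=f_n,\qquad v_k=f_k\vee Q_{k+1}(v_{k+1}),\qquad\text{where}\quad Q_{k+1}(x,dy):=G_k(x)M_{k+1}(x,dy). \tag{1.1}
$$

The stochastic mesh method of Broadie and Glasserman [3] solves recursions of this kind on a random grid; see [1, 2] for error estimates. Del Moral, Hu and Oudjane [4] generate the grid with $N$ interacting particles, and so obtain an approximation $\widehat v_k$ of $v_k$. They assume bounded potentials and positive transition densities $H_k$, and they set

$$
h_k(y):=\sup_{x,x'\in E_{k-1}}\frac{H_k(x,y)}{H_k(x',y)} .
$$

Their main result [4, Theorem 4.2] is that, for any integer $p\ge1$ and any $x\in E_k$,

$$
\|(\widehat v_k-v_k)(x)\|_{L_p}\le\frac{2a(p)}{\sqrt N}\sum_{k\le l<n}q_{k,l}\,\Big[Q_{k,l+1}\big(h_{l+1}^{p'-1}v_{l+1}^{p'}\big)(x)\Big]^{1/p'} . \tag{1.2}
$$

Here $p'$ is the first even integer above $p$; our proof covers both readings, $p'\ge p$ and $p'>p$. The constants are

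$$
q_{k,l}=\Big[\|h_{k+1}\|\prod_{m=k}^{l}\|G_m\|\Big]^{1-1/p'},
$$

which requires $\|h_{k+1}\|<\infty$, and

$$
a(2m)^{2m}=\frac{(2m)!}{2^m\,m!},\qquad a(2m+1)^{2m+1}=\frac{(2m+1)!}{2^{m+1/2}\,m!\,\sqrt{m+1/2}} .
$$

We have corrected two slips in writing (1.2). The statement in [4] sums over $k<l<n$, and it takes a supremum over $x$ on the left while $x$ stays free on the right. Proposition 4.3 shows that both changes are necessary. The pointwise bound (1.2) implies the bound with a supremum on both sides. All our comments refer to the report [4]; we have not consulted the later article [5].

The proof in [4] is the only one we know. It first expands the error along products of random kernels, using the robustness lemma of [6]. It then needs the mean of these products and an almost sure bound on their mass, the latter stated without proof. Finally, it controls the local errors by symmetrization and a quoted Khintchine type inequality, which brings in the two exponents $p,p'$ and the parity dependent constants $a(p)$.

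The present proof rests on two observations.

* The estimate proves itself by induction once the point $x$ is replaced by a measure whose image under one step of the scheme is dominated by a multiple of the particle measure. This condition is preserved from one step to the next. No robustness lemma and no products of random kernels are needed.
* Replacing one independent summand $Y$ by its mean lowers the squared $L_r$ norm of a sum by at most $(r-1)\|Y\|_{L_r}^2$. This follows from Taylor's formula, and it removes symmetrization, Khintchine's inequality and the second exponent.

Beyond calculus, we use only the inequalities of Hölder, Minkowski and Jensen. We obtain (1.2) with $\sqrt{p'-1}$ in place of $2a(p)$.

Several ingredients come from earlier work. The local errors, and the use of Hölder's inequality to average them, are those of [4]; unrolling our induction gives back the decomposition used there. The balance identity (3.4) is the basic property of the average density weights of [3]. Belomestny, Kaledin and Schoenmakers [2, proof of Proposition 3] use it, without potentials, to propagate the error averaged over the mesh. Our induction extends that step from the uniform measure on the mesh to dominated measures. The Taylor expansion is the classical proof that $L_r$ is 2-smooth, and the resulting moment inequality for centered summands is in Pinelis [7] and Rio [8]. We adapt it to uncentered summands and claim no novelty for the inequality itself.

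Section 2 gives the assumptions and the change of measure. Section 3 recalls the particle scheme. Section 4 contains the proof.

We close with some notation. We write $\mu(f)$ for the integral of $f$ with respect to $\mu$, and $\|f\|$ for the uniform norm. For a kernel $Q$, we set $Q(f)(x)=\int Q(x,dy)f(y)$ and $(\mu Q)(f)=\mu(Q(f))$. We let $Q_{k,l}=Q_{k+1}\cdots Q_l$. An inequality between measures holds on every measurable set. We use the conventions $\sum_\emptyset=0$, $\prod_\emptyset=1$ and $0\cdot\infty=0$.

## 2 Multiplicative criteria and change of measure

Throughout, the gains $f_k$ are real valued and measurable, and the potentials $G_k$ are measurable, non negative and bounded. We assume that (1.1) makes sense, that is, $M_{k+1}(|v_{k+1}|)$ is finite everywhere. This is automatic for bounded gains. As in [4], we assume that

$$
M_k(x,dy)=H_k(x,y)\,\lambda_k(dy)
$$

for some measures $\lambda_k$ and measurable functions $H_k$ with values in $(0,\infty)$. The functions $h_k$ may take the value $+\infty$. We take them to be measurable; otherwise any measurable majorant can be used instead.

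For a finitely supported probability measure $\eta$ on $E_k$, we set

$$
\Psi_{G_k}(\eta)(dx):=\frac{G_k(x)\,\eta(dx)}{\eta(G_k)},\qquad \Phi_{k+1}(\eta):=\Psi_{G_k}(\eta)M_{k+1}.
$$

If $\eta(G_k)=0$, we put $\Psi_{G_k}(\eta):=\eta$. This only extends the scheme of [4] to a case where it was undefined. In both cases,

$$
G_k(x)\,\eta(dx)=\eta(G_k)\,\Psi_{G_k}(\eta)(dx). \tag{2.1}
$$

**Lemma 2.1.** *The function*

$$
R^\eta_{k+1}(x,y):=\frac{H_{k+1}(x,y)}{\int\Psi_{G_k}(\eta)(dx')\,H_{k+1}(x',y)}
$$

*is a density of $M_{k+1}(x,\cdot)$ with respect to $\Phi_{k+1}(\eta)$. For all $x$ and $y$, it satisfies*

$$
R^\eta_{k+1}(x,y)\le h_{k+1}(y)\qquad\text{and}\qquad\int\eta(dx)\,G_k(x)\,R^\eta_{k+1}(x,y)=\eta(G_k).
$$

**Proof:** The denominator is the density of $\Phi_{k+1}(\eta)$ with respect to $\lambda_{k+1}$. It is an average of the numbers $H_{k+1}(x',y)$, each of which is at least $H_{k+1}(x,y)/h_{k+1}(y)$. The last identity follows from (2.1). ∎

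## 3 The particle scheme

Fix $\epsilon\ge0$ such that $\epsilon G_k\le1$ for all $k$. The initial particles $\xi_0^1,\dots,\xi_0^N$ are independent copies of $X_0$. We let $\eta_k^N:=\frac1N\sum_i\delta_{\xi_k^i}$, and we denote by $\mathcal F_k^N$ the $\sigma$-field generated by the particles up to time $k$.

Given $\mathcal F_k^N$, the particles move independently, in two steps. In the selection step, $\xi_k^i$ is kept with probability $\epsilon G_k(\xi_k^i)$, and is otherwise replaced by a draw from $\Psi_{G_k}(\eta_k^N)$. In the mutation step, it moves according to $M_{k+1}$. The conditional law of $\xi_{k+1}^i$ is therefore

$$
\epsilon\,Q_{k+1}(\xi_k^i,\cdot)+\big(1-\epsilon G_k(\xi_k^i)\big)\,\Phi_{k+1}(\eta_k^N).
$$

These laws may depend on $i$. Since $\eta Q_{k+1}=\eta(G_k)\Phi_{k+1}(\eta)$ by (2.1), their average is $\Phi_{k+1}(\eta_k^N)$:

$$
\mathbb E\big(\eta_{k+1}^N(f)\mid\mathcal F_k^N\big)=\Phi_{k+1}(\eta_k^N)(f). \tag{3.1}
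$$

We write $R_{k+1}$ for the function of Lemma 2.1 with $\eta=\eta_k^N$, and we set

$$
\widehat M_{k+1}(x,dy):=R_{k+1}(x,y)\,\eta_{k+1}^N(dy),\qquad \widehat Q_{k+1}(x,dy):=G_k(x)\,\widehat M_{k+1}(x,dy).
$$

The approximation of [4] is defined by

$$
\widehat v_n=f_n,\qquad\widehat v_k=f_k\vee\widehat Q_{k+1}(\widehat v_{k+1}).
$$

By (3.1) and the three assertions of Lemma 2.1, for any $x\in E_k$ and any measurable $f\ge0$,

$$
\mathbb E\big(\widehat Q_{k+1}(f)(x)\mid\mathcal F_k^N\big)=Q_{k+1}(f)(x), \tag{3.2}
$$

$$
\delta_x\widehat Q_{k+1}\le\|G_k\|\,\|h_{k+1}\|\;\eta_{k+1}^N, \tag{3.3}
$$

$$
\eta_k^N\widehat Q_{k+1}=\eta_k^N(G_k)\;\eta_{k+1}^N. \tag{3.4}
$$

## 4 Convergence analysis

We first treat a single sampling step.

**Lemma 4.1.** *For any real $r\ge2$ and any independent integrable random variables $Y_1,\dots,Y_N$,*

$$
\mathbb E\,\Big|\frac1N\sum_{i=1}^N(Y_i-\mathbb EY_i)\Big|^r\le\Big(\frac{r-1}{N}\Big)^{r/2}\,\frac1N\sum_{i=1}^N\mathbb E|Y_i|^r .
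$$

**Proof:** We may assume that every $Y_i$ is in $L_r$. It suffices to show that, for independent $U,Y\in L_r$,

$$
\|U+Y\|_{L_r}^2\le\|U+\mathbb EY\|_{L_r}^2+(r-1)\|Y\|_{L_r}^2 . \tag{4.1}
$$

Indeed, replacing the $Y_i$ by their means one at a time gives $\|\sum_i(Y_i-\mathbb EY_i)\|_{L_r}^2\le(r-1)\sum_i\|Y_i\|_{L_r}^2$. The lemma then follows from the convexity of $s\mapsto s^{r/2}$.

Inequality (4.1) is trivial if $U=0$ or if $Y$ is constant. Otherwise, by independence, $u(t):=\mathbb E|U+tY|^r$ never vanishes. It is of class $C^2$ by dominated convergence. Put $\varphi(t):=u(t)^{2/r}=\|U+tY\|_{L_r}^2$. Since $2/r\le1$, Hölder's inequality gives

$$
\varphi''\le\frac2r\,u^{2/r-1}u''=2(r-1)\,u^{2/r-1}\,\mathbb E\big(|U+tY|^{r-2}Y^2\big)\le2(r-1)\|Y\|_{L_r}^2 .
$$

By independence, $u'(0)=r\,\mathbb E(|U|^{r-2}U)\,\mathbb EY$. So the convex function $\chi(t):=\|U+t\,\mathbb EY\|_{L_r}^2$ has the same value and the same slope as $\varphi$ at $0$. Hence

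$$
\varphi(1)-(r-1)\|Y\|_{L_r}^2\le\varphi(0)+\varphi'(0)=\chi(0)+\chi'(0)\le\chi(1),
$$

which is (4.1). ∎

We can now state and prove the main result.

**Theorem 4.2.** *Under the assumptions of Section 2, let $0\le k<n$ be such that $\|h_{k+1}\|<\infty$. For any $N\ge1$, any real $r\ge2$ and any $x\in E_k$,*

$$
\|(\widehat v_k-v_k)(x)\|_{L_r}\le\sqrt{\frac{r-1}{N}}\sum_{k\le l<n}\Big[\|h_{k+1}\|\prod_{m=k}^l\|G_m\|\Big]^{1-1/r}\Big[Q_{k,l+1}\big(h_{l+1}^{r-1}|v_{l+1}|^r\big)(x)\Big]^{1/r}. \tag{4.2}
$$

*In particular, (1.2) holds for every integer $p\ge1$.*

For $k=n$ there is nothing to prove, since $\widehat v_n=v_n$.

**Proof:** We set

$$
\kappa:=\sqrt{(r-1)/N},\qquad e_k:=|\widehat v_k-v_k|,\qquad g_k:=h_k^{r-1}|v_k|^r,\qquad D_k:=(\widehat M_{k+1}-M_{k+1})(v_{k+1}).
$$

Apply Lemma 4.1, given $\mathcal F_k^N$, to $Y_i=R_{k+1}(x,\xi_{k+1}^i)\,v_{k+1}(\xi_{k+1}^i)$. By (3.1) and Lemma 2.1, for all $k<n$ and $x\in E_k$,

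$$
\mathbb E\big(|D_k(x)|^r\mid\mathcal F_k^N\big)\le\kappa^r\,M_{k+1}\big(R_{k+1}(x,\cdot)^{r-1}|v_{k+1}|^r\big)(x)\le\kappa^r\,M_{k+1}(g_{k+1})(x). \tag{4.3}
$$

We prove the following claim by backward induction on $k<n$.

*Let $\mu$ be a finite sum of point masses on $E_k$, with $\mathcal F_k^N$-measurable locations and non negative weights. If $\mu\widehat Q_{k+1}\le b\,\eta_{k+1}^N$ almost surely for some constant $b<\infty$, then*

$$
\|\mu(e_k)\|_{L_r}\le\kappa\sum_{k\le l<n}\Big[b\prod_{k<m\le l}\|G_m\|\Big]^{1-1/r}\Big[\mathbb E\,\mu Q_{k,l+1}(g_{l+1})\Big]^{1/r}. \tag{4.4}
$$

By (3.3), inequality (4.2) is the case $\mu=\delta_x$, $b=\|G_k\|\,\|h_{k+1}\|$.

Let $\nu:=\mu\widehat Q_{k+1}$. Since $|c\vee s-c\vee t|\le|s-t|$, the recursions for $\widehat v_k$ and $v_k$ give

$$
\mu(e_k)\le\mu(G_k|D_k|)+\nu(e_{k+1}).
$$

We bound the $L_r$ norms of the two terms separately.

For the first term, (3.2) gives $\mu(G_k)=\mathbb E(\nu(1)\mid\mathcal F_k^N)\le b$. By Hölder's inequality and (4.3),

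$$
\mathbb E\big[\mu(G_k|D_k|)^r\big]\le b^{r-1}\,\mathbb E\,\mu(G_k|D_k|^r)\le\kappa^r\,b^{r-1}\,\mathbb E\,\mu Q_{k+1}(g_{k+1}).
$$

This yields the term $l=k$ of (4.4).

The second term vanishes if $k=n-1$, which starts the induction. If $k<n-1$, then (3.4) gives

$$
\nu\widehat Q_{k+2}\le b\,\eta_{k+1}^N\widehat Q_{k+2}\le b\,\|G_{k+1}\|\,\eta_{k+2}^N .
$$

So the claim at time $k+1$ applies to $\nu$, with the constant $b\|G_{k+1}\|$. By (3.2), we have $\mathbb E\,\nu Q_{k+1,l+1}(g_{l+1})=\mathbb E\,\mu Q_{k,l+1}(g_{l+1})$, so it yields exactly the terms $l>k$ of (4.4). This proves the claim, and hence (4.2).

To deduce (1.2), take $r=p'$ and use $\|\cdot\|_{L_p}\le\|\cdot\|_{L_{p'}}$. It remains to compare the constants. Let $m=\lfloor p/2\rfloor$. The ratio $p!/m!$ is a product of $p-m$ integers, each at least $m+1$. For either parity of $p$, this gives $a(p)^p\ge\big((m+1)/2\big)^{p/2}$. Therefore $4a(p)^2\ge2m+2\ge p'$, and $\sqrt{p'-1}<2a(p)$. ∎

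**Remarks:** It matters that the right side of (4.1) contains $Y$ and not $Y-\mathbb EY$. The centered inequality, combined with $\|Y-\mathbb EY\|_{L_r}\le2\|Y\|_{L_r}$, would give the constant $2\sqrt{r-1}$. This already exceeds $2a(p)$ for $p=r=4$.

No proof of the theorem can avoid a moment inequality for independent sums. Take $n=k+1$, $G_k=1$, $f_k=0$, $f_{k+1}\ge0$, and a transition that does not depend on its starting point. Then (4.2) is Lemma 4.1 for non negative i.i.d. variables.

The last proposition justifies the two corrections made in the introduction.

**Proposition 4.3.** *Let $0\le k<n$ and $N\ge1$. In general, (1.2) fails if the term $l=k$ is omitted, or if a supremum over $x$ is taken on the left side only. For $r=2$, the factor $\sqrt{(r-1)/N}$ in (4.2) cannot be lowered.*

**Proof:** Let every state space be $(0,1]$, and let every $M_m(x,\cdot)$ be the uniform law, so that $h_m=R_m=1$. Take $G_m=1$ for all $m$. Let $f_{k+1}=1_{(0,\alpha]}$ with $0<\alpha<1$, and let all other gains be zero. The particles at time $k+1$ are i.i.d. and uniform, and

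$$
(\widehat v_k-v_k)(x)=\eta_{k+1}^N(f_{k+1})-\alpha .
$$

This error has $L_2$ norm $\sqrt{\alpha(1-\alpha)/N}>0$. All the terms $l>k$ of (1.2) and (4.2) vanish, because $v_{l+1}=0$. This proves the first assertion.

For $r=2$, the right side of (4.2) equals $\sqrt{\alpha/N}$. Letting $\alpha\to0$ proves the last assertion.

Finally, replace $G_k$ by $G_k(x)=x$. The error is multiplied by $x$, so the supremum of its norm stays positive, while the right side of (1.2) tends to $0$ as $x\to0$. ∎
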